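\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}

\title{A Short Convergence Proof for Stochastic Proximal Methods\\ in Non-Smooth Non-Convex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metel and Takeda proved non-asymptotic convergence bounds for two stochastic proximal algorithms which minimize the sum of a smooth loss, a Lipschitz non-convex regularizer and a convex function. We derive both bounds, with smaller constants, from one short argument. Each iteration produces a subgradient of each non-smooth term, and we follow the sum of these two subgradients and the gradient of the loss. A descent inequality shows that this residual is small on average. One use of the monotonicity of the convex subdifferential then bounds the stationarity measure at the output. The two algorithms differ only in a variance estimate.
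\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min_{w\in\RR^d}\ \Phi(w):=f(w)+g(w)+h(w),
\end{equation}
in which $f$ is smooth, $g$ is Lipschitz continuous, and $h$ is proper, closed and convex. Neither $f$ nor $g$ has to be convex. The functions $g$ and $h$ are accessed through their separate proximal operators. The function $f$ is accessed through sampled gradients, and is either an expectation or a finite sum,
\[
f(w)=\EE_\xi[F(w,\xi)]\qquad\text{or}\qquad f(w)=\frac1n\sum_{j=1}^n f_j(w).
\]
Typically $f$ is a loss, $g$ is a sparsity penalty such as MCP or SCAD, and $h$ is the indicator function of a convex set. In non-negative sparse principal component analysis, for instance, $f_j(w)=-\frac12(w^Tx_j)^2$ and the set is the non-negative part of the unit ball.

\citet{mt} introduced a mini-batch algorithm (MBSPA) and a variance reduced algorithm (VRSPA) for \eqref{eq:prob}. Their main results, Theorems 5 and 8, give gradient call complexities of $O(\epsilon^{-5})$ and $O(n^{2/3}\epsilon^{-3})$. We give a simpler proof of these results for the same algorithms, stepsizes, outputs and measure of stationarity.

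\medskip\noindent{\bf Related work:}
The proof in \citep{mt} replaces $g$ by its Moreau envelope and majorizes the envelope through a difference-of-convex decomposition, in the line of \citep{liu,xu18,mt19}. It bounds the gradient mapping of the majorants by comparing each step with the step an exact gradient would have given. This is done twice, following \citet{ghadimi} for MBSPA and \citet{li18} for VRSPA. Two further estimates change the stepsize of the gradient mapping and move its base point to the output.

Shorter arguments are known when there is at most one non-smooth term, and we borrow from them. \citet{li22} simplified their own analysis of proximal SVRG. \citet{xu19} and \citet{gao} work with the subgradient produced by the proximal step, and theirs is the approach closest to ours. Our descent inequality is a composite version of the one used for smooth problems by \citet{page}. Absorbing the variance of an epoch into its squared step lengths is also standard, see for example \citep{xu19}. These results address the descent part of the proof. They leave the other difficulty of \eqref{eq:prob}, which is that the subgradients of $g$ and $h$ are obtained at different points. We resolve it with the classical inequality behind the nonexpansiveness of reflected resolvents \citep{minty}. Reading the iteration as an alternating method in two blocks is in the spirit of \citep{palm}, and the bound $\|s\|\le l$ of Property~\ref{p:aux} appears for weakly convex $g$ in \citep[Lemma 3.3]{bohm}.

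\medskip\noindent{\bf Our contributions:}
\begin{itemize}
\item We reduce the analysis of both algorithms to two one-step inequalities, \eqref{eq:transfer} and \eqref{eq:descent}, which hold on every sample path and for arbitrary gradient errors.
\item The proof needs no difference-of-convex decomposition, no exact-gradient comparison step, no lemma on how the gradient mapping depends on its stepsize, and no weighted telescoping within epochs. It relies only on the textbook facts listed in Section~\ref{s:back}.
\item Every numerical constant in the two bounds is reduced, as shown in Table~\ref{t:1}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Bounds on $\EE[\dist(0,\G_{\bg}(\bar w))]$ at the output $\bar w$, where $L_\lambda=L+1/\lambda$ and $D=\Phi(w^1)-\inf\Phi+l^2\lambda/2$. The factors $\Delta+2l^2N^{-\theta}$ and $\Delta+18l^2(Sm)^{-\theta}$ in \citep{mt} equal $4D$ and $36D$, respectively.}
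\label{t:1}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Algorithm & Reference & Bound\\
\midrule
MBSPA & Metel and Takeda, Theorem 5 & $\sqrt{4L_\lambda D/N}+\sqrt{6\sigma^2/M}+l\lambda(4/\bg+2L)$\\
MBSPA & Theorem \ref{th:mb} below & $\sqrt{2L_\lambda D/N}+\sqrt{4\sigma^2/M}+l\lambda(1/\bg+L)$\\
VRSPA & Metel and Takeda, Theorem 8 & $\sqrt{36L_\lambda D/(Sm)}+l\lambda(4/\bg+2L)$\\
VRSPA & Theorem \ref{th:vr} below & $\sqrt{27L_\lambda D/(Sm)}+l\lambda(1/\bg+L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{s:back}

We write $\|\cdot\|$ for the Euclidean norm and $\rms{X}:=(\EE\|X\|^2)^{1/2}$ for the root mean square norm of a random vector. Throughout, $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $g$ is $l$-Lipschitz. The initial gap $\Phi(w^1)-\inf\Phi$ is taken to be finite, since otherwise there is nothing to prove. The proximal operator of a function $\phi$ is
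\[
\prox_{\lambda\phi}(w):=\argmin_{x\in\RR^d}\Big\{\phi(x)+\frac1{2\lambda}\|w-x\|^2\Big\},\qquad\lambda>0.
\]
It is a single point for $h$ and a nonempty set for $g$. An algorithm may choose from the latter by any measurable function of its history.

Let $\partial g$ be the limiting subdifferential. All we need to know about it is that $s\in\partial g(z)$ whenever $g(x)\ge g(z)+\langle s,x-z\rangle-o(\|x-z\|)$ as $x\to z$. Stationarity is measured by the subdifferential mapping of \citet{mt},
\[
\G_{\bg}(z):=\Big\{\frac1{\bg}\Big(z-\prox_{\bg h}\big(z-\bg(\nabla f(z)+s)\big)\Big):\ s\in\partial g(z)\Big\}.
\]
A random point $\bar w$ is called $\epsilon$-accurate if $\EE[\dist(0,\G_{\bg}(\bar w))]\le\epsilon$. A gradient call is one evaluation of $\nabla F(\cdot,\xi)$ or $\nabla f_j$.

We use four standard facts.
\begin{itemize}
\item[(a)] If $q$ is $C$-smooth, then $q(y)\le q(x)+\langle\nabla q(x),y-x\rangle+\frac C2\|y-x\|^2$.
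\item[(b)] If $y=\prox_{\gamma h}(x)$, then $(x-y)/\gamma\in\partial h(y)$.
\item[(c)] If $p\in\partial h(y)$ and $p'\in\partial h(y')$, then $\langle p'-p,y'-y\rangle\ge0$.
\item[(d)] The average $\bar X$ of $M$ independent copies of a square integrable random vector $X$ satisfies $\EE\|\bar X-\EE X\|^2=\frac1M\EE\|X-\EE X\|^2\le\frac1M\EE\|X\|^2$.
\end{itemize}

\section{An auxiliary function and a residual for $\Phi(w)$}\label{s:aux}

Fix $\lambda>0$ and give $g$ a variable of its own,
\[
\Psi(w,z):=f(w)+h(w)+g(z)+\frac1{2\lambda}\|w-z\|^2 .
\]
We also set $L_\lambda:=L+\frac1\lambda$ and $D:=\Phi(w^1)-\inf\Phi+\frac{l^2\lambda}{2}$. The three statements of this section are proved in Sections \ref{a:aux}--\ref{a:transfer} of the supplementary material.

\begin{property}\label{p:aux}
If $z\in\prox_{\lambda g}(w)$ and $s=(w-z)/\lambda$, then
\[
s\in\partial g(z),\qquad\|s\|\le l,\qquad\Phi(w)-\frac{l^2\lambda}2\le\Psi(w,z)\le\Phi(w).
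\]
\end{property}

Both algorithms minimize $\Psi$ in $z$ and then take a proximal gradient step in $w$. Writing $e^k$ for the error in the estimate of $\nabla f(w^k)$, they have the following form for $k=1,\dots,K$:
\begin{equation}\label{eq:iter}
z^k\in\prox_{\lambda g}(w^k),\qquad s^k=\frac{w^k-z^k}\lambda,\qquad
w^{k+1}=\prox_{\gamma h}\big(w^k-\gamma(\nabla f(w^k)+e^k+s^k)\big).
\end{equation}
By (b), there is a $p^k\in\partial h(w^{k+1})$ for which
\begin{equation}\label{eq:step}
w^k-w^{k+1}=\gamma(r^k+e^k),\qquad\text{where}\quad r^k:=\nabla f(w^k)+s^k+p^k .
\end{equation}
We call $r^k$ the residual. The output is $z^R$, with $R$ uniform on $\{1,\dots,K\}$ and independent of the run. An implementation can draw $R$ first and stop early without changing the distribution of the output. The analysis revolves around the single number
\[
Q:=\rms{r^R}+\rms{e^R}.
\]
Descent of $\Psi$ bounds $Q$, and $Q$ bounds the subdifferential mapping.

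\begin{lemma}\label{l:descent}
If $\gamma\le1/L_\lambda$, then
\[
Q\le\sqrt{\frac{2D}{\gamma K}}+2\rms{e^R}.
\]
\end{lemma}

\begin{property}\label{p:transfer}
If $\bg\ge\gamma$, then for every $k$,
\begin{equation}\label{eq:transfer}
\dist(0,\G_{\bg}(z^k))\le\|r^k\|+\|e^k\|+l\lambda\Big(\frac1{\bg}+L\Big).
\end{equation}
Consequently $\EE[\dist(0,\G_{\bg}(z^R))]\le Q+l\lambda(1/\bg+L)$.
\end{property}

\section{Mini-batch stochastic proximal algorithm}

Here independent samples of $\xi$ are available, and for all $w$,
\[
\EE[\nabla F(w,\xi)]=\nabla f(w),\qquad\EE\|\nabla F(w,\xi)-\nabla f(w)\|^2\le\sigma^2.
\]

\begin{algorithm}[H]
\caption{MBSPA \citep{mt}}
\begin{algorithmic}
\STATE {\bf Input:} $w^1\in\RR^d$, $N\in\mathbb Z_{>0}$, $\alpha,\theta\in\RR$
\STATE $K=N$, $M=\lceil N^\alpha\rceil$, $\lambda=N^{-\theta}$, $\gamma=1/L_\lambda$
\FOR{$k=1,\dots,K$}
\STATE Draw fresh independent samples $\xi^k_1,\dots,\xi^k_M$
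\STATE Perform \eqref{eq:iter} with $\nabla f(w^k)+e^k=\frac1M\sum_{j=1}^M\nabla F(w^k,\xi^k_j)$
\ENDFOR
\STATE {\bf Output:} $z^R$, with $R$ uniform on $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{th:mb}
For every $\bg\ge\gamma$, and in particular for $\bg=N^{-\tau}$ with $\tau\le\theta$, MBSPA achieves
\[
\EE[\dist(0,\G_{\bg}(z^R))]\le\sqrt{\frac{2L_\lambda D}N}+\frac{2\sigma}{\sqrt M}+l\lambda\Big(\frac1{\bg}+L\Big).
\]
\end{theorem}

\begin{proof}
Applying (d) conditionally on the past gives $\EE\|e^k\|^2\le\sigma^2/M$ for each $k$, so $\rms{e^R}\le\sigma/\sqrt M$. Lemma~\ref{l:descent} and Property~\ref{p:transfer} now give the bound. For the special case, note that $N^{-\tau}\ge\lambda\ge\gamma$.
\end{proof}

\begin{corollary}\label{c:mb}
With $\theta=\frac13$, $\alpha=\frac23$ and $\bg=1$, MBSPA finds an $\epsilon$-accurate point in $O(\epsilon^{-5})$ gradient calls and $O(\epsilon^{-3})$ proximal operations.
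\end{corollary}

\begin{proof}
Each term in Theorem~\ref{th:mb} is $O(N^{-1/3})$, so $N=O(\epsilon^{-3})$ suffices. The run uses $N\lceil N^{2/3}\rceil$ gradient calls and $2N$ proximal operations.
\end{proof}

\section{Variance reduced algorithm for finite-sum problems}

Now $f=\frac1n\sum_jf_j$ and every $f_j$ is $L$-smooth. We number the inner iterations of VRSPA consecutively, so that $\{1,\dots,K\}$ splits into $S$ epochs of $m$ consecutive indices. A uniform $R$ then amounts to a uniform epoch together with a uniform position in it.

\begin{algorithm}[H]
\caption{VRSPA \citep{mt}}
\begin{algorithmic}
\STATE {\bf Input:} $w^1\in\RR^d$, $N\in\mathbb Z_{>0}$, $\alpha,\theta\in\RR$
\STATE $m=\lceil n^\alpha\rceil$, $b=m^2$, $S=\lceil N/m\rceil$, $K=Sm$, $\lambda=K^{-\theta}$, $\gamma=1/(6L_\lambda)$
\FOR{$k=1,\dots,K$}
\STATE If $k$ begins an epoch, set $\tilde w=w^k$ and compute $\nabla f(\tilde w)$
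\STATE Draw a fresh list $I$ of $b$ independent uniform indices from $\{1,\dots,n\}$
\STATE Perform \eqref{eq:iter} with $\nabla f(w^k)+e^k=\nabla f(\tilde w)+\frac1b\sum_{j\in I}(\nabla f_j(w^k)-\nabla f_j(\tilde w))$
\ENDFOR
\STATE {\bf Output:} $z^R$, with $R$ uniform on $\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The only further ingredient is a variance estimate, proved in Section~\ref{a:var} of the supplementary material.

\begin{lemma}\label{l:var}
For any stepsize $\gamma>0$, the errors of VRSPA satisfy $\rms{e^R}\le L\gamma Q$.
\end{lemma}

\begin{theorem}\label{th:vr}
For every $\bg\ge\gamma$, and in particular for $\bg=N^{-\tau}$ with $\tau\le\theta$ and $\theta\ge0$, VRSPA achieves
\[
\EE[\dist(0,\G_{\bg}(z^R))]\le\sqrt{\frac{27L_\lambda D}{Sm}}+l\lambda\Big(\frac1{\bg}+L\Big).
\]
\end{theorem}

\begin{proof}
The run has finitely many possible outcomes, so $Q<\infty$. Lemmas \ref{l:descent} and \ref{l:var} therefore give
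\begin{equation}\label{eq:absorb}
(1-2L\gamma)\,Q\le\sqrt{\frac{2D}{\gamma K}}.
\end{equation}
With $\gamma=1/(6L_\lambda)$ we have $1-2L\gamma\ge\frac23$, so $Q\le\frac32\sqrt{12L_\lambda D/K}=\sqrt{27L_\lambda D/K}$. Property~\ref{p:transfer} gives the bound. For the special case, $N^{-\tau}\ge N^{-\theta}\ge K^{-\theta}=\lambda\ge\gamma$.
\end{proof}

\begin{corollary}\label{c:vr}
With $\alpha=\theta=\frac13$ and $\bg=1$, VRSPA finds an $\epsilon$-accurate point in $O(n^{2/3}\epsilon^{-3})$ gradient calls and $O(\epsilon^{-3})$ proximal operations as $\epsilon\to0$.
\end{corollary}

\begin{proof}
The bound of Theorem~\ref{th:vr} is $O(K^{-1/3})$ and $N\le K<N+m$. Hence $N=O(\epsilon^{-3})$ suffices, and $K=O(\epsilon^{-3}+n^{1/3})$, which is $O(\epsilon^{-3})$ once $\epsilon\le n^{-1/9}$. The run uses $2K$ proximal operations and at most $K(n/m+2m^2)=O(n^{2/3}K)$ gradient calls.
\end{proof}

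\noindent{\em The range of $\theta$:}
Theorem 8 of \citep{mt} does not mention the sign of $\theta$, but its proof also goes through $\bg\ge\gamma$, so Theorem~\ref{th:vr} covers every case to which that proof applies. For $\theta<0$, where the smoothing parameter grows with $K$, both this inequality and the stated bound can fail. Section~\ref{a:ex} of the supplementary material gives an example.

\medskip\noindent{\em A larger stepsize:}
The experiments of \citet{mt} include a variant, VRSPA2, with $\gamma=1/L_\lambda$, which their theorem does not cover. If $\lambda L\le\frac12$, this stepsize has $L\gamma\le\frac13$. Inequality \eqref{eq:absorb} then proves Theorem~\ref{th:vr} for VRSPA2, with $18$ in place of $27$.

\section{Conclusion}

We obtained the convergence bounds of Metel and Takeda for MBSPA and VRSPA by following one residual. Its average size is controlled by the descent of a quadratic penalty function, and it controls the subdifferential mapping through the monotonicity of $\partial h$. Since these two steps assume nothing about the gradient errors, any other estimator can be analyzed by bounding its mean square error.

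\begin{thebibliography}{99}
\small
\bibitem[B\"ohm and Wright(2021)]{bohm}
A.~B\"ohm and S.~J. Wright. Variable smoothing for weakly convex composite functions. {\em Journal of Optimization Theory and Applications}, 188, 2021. arXiv:2003.07612.

\bibitem[Bolte et~al.(2014)]{palm}
J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. {\em Mathematical Programming}, 146:459--494, 2014.

\bibitem[Gao et~al.(2024)]{gao}
Y.~Gao, A.~Rodomanov, and S.~U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

\bibitem[Ghadimi et~al.(2016)]{ghadimi}
S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. {\em Mathematical Programming}, 155:267--305, 2016.

\bibitem[Li and Li(2018)]{li18}
Z.~Li and J.~Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. In {\em NeurIPS}, 2018. arXiv:1802.04477.

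\bibitem[Li and Li(2022)]{li22}
Z.~Li and J.~Li. Simple and optimal stochastic gradient methods for nonsmooth nonconvex optimization. {\em Journal of Machine Learning Research}, 23, 2022. arXiv:2208.10025.

\bibitem[Li et~al.(2021)]{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In {\em ICML}, 2021.

\bibitem[Liu et~al.(2019)]{liu}
T.~Liu, T.~K. Pong, and A.~Takeda. A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. {\em Mathematical Programming}, 176:339--367, 2019.

\bibitem[Metel and Takeda(2019a)]{mt19}
M.~R. Metel and A.~Takeda. Simple stochastic gradient methods for non-smooth non-convex regularized optimization. In {\em ICML}, 2019. arXiv:1901.08369.

\bibitem[Metel and Takeda(2019b)]{mt}
M.~R. Metel and A.~Takeda. Stochastic proximal methods for non-smooth non-convex constrained sparse optimization. arXiv:1905.10188, 2019. Journal version: {\em Journal of Machine Learning Research}, 22(115):1--36, 2021. Theorem numbers and constants are quoted from the 2019 preprint.

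\bibitem[Minty(1962)]{minty}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. {\em Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem[Xu et~al.(2018)]{xu18}
Y.~Xu, Q.~Qi, Q.~Lin, R.~Jin, and T.~Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. arXiv:1811.11829, 2018.

\bibitem[Xu et~al.(2019)]{xu19}
Y.~Xu, R.~Jin, and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In {\em NeurIPS}, 2019. arXiv:1902.07672.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Property \ref{p:aux}}\label{a:aux}

Since $z$ minimizes $g(x)+\frac1{2\lambda}\|w-x\|^2$, expanding the square around $z$ gives
\[
g(x)-g(z)\ge\langle s,x-z\rangle-\frac1{2\lambda}\|x-z\|^2\qquad\text{for all }x.
\]
Thus $s\in\partial g(z)$. At $x=z+ts$ with $t>0$, the left side is at most $lt\|s\|$. Dividing by $t$ and letting $t\downarrow0$ yields $\|s\|^2\le l\|s\|$, so $\|s\|\le l$. Finally,
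\[
\Phi(w)=\Psi(w,w)\ge\Psi(w,z)\ge\Phi(w)-l\|w-z\|+\frac1{2\lambda}\|w-z\|^2\ge\Phi(w)-\frac{l^2\lambda}2.\tag*{$\square$}
\]

\section{Proof of Lemma \ref{l:descent}}\label{a:descent}

Choose any $z^{K+1}\in\prox_{\lambda g}(w^{K+1})$. The function $f+\frac1{2\lambda}\|\cdot-z^k\|^2$ is $\frac1\gamma$-smooth, and its gradient at $w^k$ is $\nabla f(w^k)+s^k$. We add inequality (a) for this function to the subgradient inequality $h(w^{k+1})\le h(w^k)+\langle p^k,w^{k+1}-w^k\rangle$. Together with the minimality of $z^{k+1}$ and \eqref{eq:step}, this gives
\begin{align}
\Psi(w^{k+1},z^{k+1})-\Psi(w^k,z^k)
&\le\Psi(w^{k+1},z^k)-\Psi(w^k,z^k)\nonumber\\
&\le\langle r^k,w^{k+1}-w^k\rangle+\frac1{2\gamma}\|w^{k+1}-w^k\|^2\nonumber\\
&=-\gamma\langle r^k,r^k+e^k\rangle+\frac\gamma2\|r^k+e^k\|^2
=\frac\gamma2\big(\|e^k\|^2-\|r^k\|^2\big).\label{eq:descent}
\end{align}
By Property~\ref{p:aux}, the left sides for $k=1,\dots,K$ add up to at least $-D$. Hence
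\[
\frac1K\sum_{k=1}^K\|r^k\|^2\le\frac{2D}{\gamma K}+\frac1K\sum_{k=1}^K\|e^k\|^2 .
\]
Taking expectations and square roots, $\rms{r^R}\le\sqrt{2D/(\gamma K)}+\rms{e^R}$. Adding $\rms{e^R}$ to both sides proves the lemma.\hfill$\square$

\section{Proof of Property \ref{p:transfer}}\label{a:transfer}

Drop the index $k$ and write $w^+=w^{k+1}$. Let $P\in\G_{\bg}(z)$ be the element given by $s\in\partial g(z)$, so that $z-\bg P=\prox_{\bg h}(z-\bg(\nabla f(z)+s))$. Put $\rho:=\gamma/\bg\in(0,1]$ and, using \eqref{eq:step},
\[
u:=\nabla f(z)+s+p=r+\nabla f(z)-\nabla f(w),\qquad
v:=\frac{z-w^+}{\bg}=\rho(r+e)+\frac{z-w}{\bg}.
\]
By (b), $P-\nabla f(z)-s\in\partial h(z-\bg P)$. Since also $p\in\partial h(w^+)$, fact (c) reads
\[
\langle P-u,\ \bg(v-P)\rangle\ge0,\qquad\text{or equivalently}\qquad\|2P-(u+v)\|\le\|u-v\|.
\]
In other words, $P$ lies in the ball with diameter $[u,v]$, and so
\[
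\|P\|\le\tfrac12\big(\|u+v\|+\|u-v\|\big).
\]
Property~\ref{p:aux} gives $\|z-w\|\le l\lambda$, so for either sign,
\[
\|u\pm v\|\le(1\pm\rho)\|r\|+\|e\|+l\lambda\Big(\frac1{\bg}+L\Big).
\]
Averaging over the two signs proves \eqref{eq:transfer}. The bound in expectation follows from $\EE\|X\|\le\rms{X}$.\hfill$\square$

\section{Proof of Lemma \ref{l:var}}\label{a:var}

Let $k$ belong to the epoch $J$, whose first iterate is $\tilde w$. Apply (d), conditionally on the past, to $X=\nabla f_j(w^k)-\nabla f_j(\tilde w)$ with $j$ uniform. As $w^k-\tilde w$ is a sum of fewer than $m$ steps of the epoch and $b=m^2$, the Cauchy--Schwarz inequality gives
\[
\EE\|e^k\|^2\le\frac{L^2}b\,\EE\|w^k-\tilde w\|^2\le\frac{L^2}m\sum_{i\in J}\EE\|w^{i+1}-w^i\|^2 .
\]
Each epoch contains $m$ indices. Averaging over $k=1,\dots,K$ and using \eqref{eq:step}, we obtain
\[
\rms{e^R}\le L\rms{w^{R+1}-w^R}=L\gamma\rms{r^R+e^R}\le L\gamma Q.\tag*{$\square$}
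\]

\section{An example with $\theta<0$}\label{a:ex}

This example is not used in the proofs. It shows that $\tau\le\theta$ alone does not suffice for VRSPA, even with the larger constants of \citep{mt}.

Take $d=1$, $n=7$, $f_j(w)=w$, $g=0$, $h$ the indicator function of $[0,\infty)$, and $w^1=1$. Then $L=l=0$ and $D=1$. Choose $N=\alpha=1$ and $\tau=\theta=-3$, so that $K=7$, $L_\lambda=7^{-3}$ and $\bg=1$. With probability $\frac17$ we have $R=1$, in which case $z^R=1$ and $\G_1(z^R)=\{1\}$. Therefore
\[
\EE[\dist(0,\G_{\bg}(z^R))]\ge\frac17>\frac6{49}=\sqrt{\frac{36L_\lambda D}{K}}+l\lambda\Big(\frac4{\bg}+2L\Big).
\]
The strict inequality persists if $L$ and $l$ are taken to be small positive numbers.

\end{document}
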